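# How Much Do Optimized Discounts Overfit? Tight Sample Sizes for Continuous Influence Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose a company tunes personal discounts on a sample of simulated cascades and stops when no small transfer of budget between two users helps. How large must the sample be before the predicted spread can be trusted? Existing answers make the prediction accurate for every feasible configuration. We ask about the stationary configurations, which are the ones an optimizer returns. For $n$ users, budget $B$, additive error $\epsilon$ and the purchase probability curve $c^a$ with $0<a<1$, accuracy over all configurations takes $\Theta(n^{1-a}B^a/\epsilon^2)$ random hyper-edges. Accuracy over all stationary configurations takes only
$$\Theta\big(n^{1-a}B^a/\epsilon+B/\epsilon^2\big),$$
and no algorithm finds an $\epsilon$-optimal configuration from fewer. The upper bound holds on every network, although the objective is not concave, and it extends to personalized power-like curves. For a common curve of bounded slope, such a saving is impossible. We also determine the sample size for uniform accuracy under every collection of curves.

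## 1 Introduction

Continuous influence maximization (CIM), formulated by Yang et al. [1], divides a budget into personal discounts. Each user accepts with a probability given by her purchase probability curve, and those who accept start a cascade. The algorithm of [1] samples random hyper-edges and runs coordinate descent on the sampled objective until it reaches a Karush–Kuhn–Tucker (KKT) point.

Picture a company that runs this algorithm on millions of users. It has fitted millions of numbers to one sample, so the reported spread may be too optimistic. Yang et al. identify this risk and remove it with $O(n/\epsilon^2)$ hyper-edges, which make the estimate accurate for all configurations at once. Most configurations, however, could never be the output. How much can a KKT point overfit, and how does the answer depend on the curves? We make three contributions.

First, we settle what uniform accuracy costs. For every collection of curves it takes $\Theta(\Gamma/\epsilon^2)$ hyper-edges, where $\Gamma$ is the Shannon capacity of the channel that turns a configuration into a seed set.

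Second, as our main result, we show that KKT points overfit much less when the curves are power-like. Let $K$ be the largest expected number of seeds that the budget can buy. Then $\Gamma=\Theta(K)$, yet $O(K/\epsilon+B/\epsilon^2)$ hyper-edges suffice for all KKT points simultaneously. The size of the network disappears from the $1/\epsilon^2$ term.

Last, we prove matching lower bounds against all algorithms that learn from hyper-edges. Table 1 collects the results.

| Curves | All configurations accurate | All KKT points accurate | Finding an $\epsilon$-optimum |
|---|---|---|---|
| Arbitrary | $\Theta(\Gamma/\epsilon^2)$ | $O(\Gamma/\epsilon^2)$ | $O(\Gamma/\epsilon^2)$ |
| Common, bounded slope | $\Theta(B\ln\frac nB/\epsilon^2)$ | $\Theta(B\ln\frac nB/\epsilon^2)$ | $\Theta(B\ln\frac nB/\epsilon^2)$ |
| $c^a$, with $K=n^{1-a}B^a$ | $\Theta(K/\epsilon^2)$ | $\Theta(K/\epsilon+B/\epsilon^2)$ | $\Theta(K/\epsilon+B/\epsilon^2)$ |

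Table 1: Numbers of hyper-edges, for small $\epsilon$, integer $B$ and large $n/B$.

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 treats all configurations, Section 5 treats stationary ones, and Section 6 gives the lower bounds. Section 7 concludes. Proofs are deferred to the Appendix.

## 2 Related Work

Kempe et al. [2] introduced triggering models and general marketing strategies. Borgs et al. [3] introduced random hyper-edges, also called reverse reachable sets, and Tang et al. [4] reduced the number needed.

For CIM, Yang et al. [1] take a union bound over all seed sets, and they shrink it by limiting how many users receive a discount. Chen, Wu and Yu [5] take a union bound over a lattice of configurations. Chen, Zhang and Zhao [6] use a covering of the feasible set. The last two works aim at relative error. All three multiply the complexity of the whole search space by $1/\epsilon^2$.

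Sadeh et al. [7] and Spaeh et al. [8] count full forward simulations for the discrete problem, which is a different resource. Seddighin [9] and Zhang [10] give almost linear time algorithms for that problem.

In learning theory, stationary points of non-convex empirical objectives are studied in [11, 12, 13, 14]. Fast rates there rest on assumptions about the landscape, such as gradient domination, strict saddles or non-degenerate Hessians. Here the network is arbitrary and none of these is assumed.

We borrow several ideas. Lemma 1 is the PAC-Bayes argument [15], and bounding selection bias by mutual information is due to Russo and Zou [16]. Coverage becomes concave under the substitution $q=1-e^{-w}$, a fact used by Dughmi et al. [17]. Huang et al. [18] showed that curved feasible sets give fast rates for linear objectives. Localizing an empirical process around an optimum follows Bartlett et al. [19].

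## 3 Problem Definition

Let $V$ be the set of $n$ users who may receive discounts, and let $1\le B\le n$. User $u$ has a continuous non-decreasing curve $p_u$ with $p_u(0)=0$ and $p_u(1)=1$. Curves are differentiable, but the slope at $0$ may be infinite, as for $\sqrt c$ in Example 2 of [1].

A configuration $C\in[0,1]^V$ has cost $\sum_uc_u$ and is *feasible* if its cost is at most $B$. We write $q_u=p_u(c_u)$. The seed set $S$ contains each $u$ independently with probability $q_u$.

A random hyper-edge $h\subseteq V$ has an unknown law $P$, and $P_m$ is the empirical law of $m$ independent hyper-edges. We write $Pg$ and $P_mg$ for the means of a function $g$, and $\|\cdot\|$ for the $L_2(P)$ norm. Put
$$\ell_C(h)=\prod_{u\in h}(1-q_u),\qquad U(C)=1-P\ell_C,\qquad \hat U(C)=1-P_m\ell_C .$$
Under a triggering model, $U$ is the expected fraction of the network influenced, and $\hat U$ is the normalized objective $f_H/m_H$ of [1].

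Our upper bounds hold for every $P$, hence for every triggering model. Our lower bounds are for the worst $P$. Any $P$ is realized by measuring spread over an audience outside $V$ whose members draw their triggering sets from $P$.

A configuration of cost $B$ is *stationary* if some $\lambda\ge0$ satisfies
$$\frac{\partial\hat U}{\partial c_u}\le\lambda\ \text{ when }c_u<1,\qquad \frac{\partial\hat U}{\partial c_u}\ge\lambda\ \text{ when }c_u>0 .$$
This is the KKT condition of [1]. The derivative means $p_u'(c_u)\,\partial\hat U/\partial q_u$, with $\infty\cdot0=0$. We study
$$\mathrm{All}(m)=\sup_P\mathbb E\sup_{C\text{ feasible}}|\hat U(C)-U(C)|,$$
$$\mathrm{Stat}(m)=\sup_P\mathbb E\sup_{C\text{ stationary}}|\hat U(C)-U(C)|,$$
$$\mathrm{Opt}(m)=\inf_{\hat C}\sup_P\mathbb E\big[\max U-U(\hat C)\big].$$
The infimum is over all algorithms that map the sample to a feasible configuration. We call $\max U-U(C)$ the *regret* of $C$, where the maximum is over feasible configurations.

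A maximizer of $\hat U$ that spends the whole budget is stationary, and $\mathbb E\max\hat U\ge\max U$. Therefore
$$\mathrm{Opt}(m)\le\mathrm{Stat}(m)\le\mathrm{All}(m).\tag{1}$$

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on the shape parameter of the curves ($\alpha$, $a$ or $\mu$ below). We write $\ln_+x=\max\{\ln x,0\}$.

## 4 Overfitting over All Configurations

Let $K=\max\sum_uq_u$ over feasible configurations. Let $\Gamma$ be the largest mutual information $I(C;S)$ over random feasible configurations $C$. Neither quantity depends on the network.

**Lemma 1 (Mixtures).** *Let $(g_s)$ be countably many functions with values in $[0,1]$, and let $Q$ be a law on their indices. Let $\mathcal G$ consist of mixtures $g=\mathbb E_{s\sim R}\,g_s$ with $\mathrm{KL}(R\|Q)\le\Lambda$ and $Pg\le\rho$. Then*
$$\mathbb E\sup_{g\in\mathcal G}|(P_m-P)g|\lesssim\sqrt{\rho(\Lambda+1)/m}+(\Lambda+1)/m .$$

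A configuration is a mixture of seed sets, so Lemma 1 bounds $\mathrm{All}(m)$ in terms of $\Gamma$. This bound is tight whatever the curves are.

**Theorem 1 (Uniform accuracy).** *For every collection of curves, with absolute constants,*
$$\mathrm{All}(m)\asymp\min\{1,\sqrt{\Gamma/m}\}\qquad\text{and}\qquad\Gamma\gtrsim K .$$

Thus no argument that treats all feasible configurations alike can go below $K/\epsilon^2$ hyper-edges.

## 5 Overfitting at Stationary Configurations

### 5.1 Power-Like Curves

Let $\psi_u=p_u^{-1}$ give the discount needed for a desired probability. For $0<\alpha\le1$, call $p_u$ *$\alpha$-power-like* if $\psi_u$ is twice continuously differentiable on $(0,1]$, with $\psi_u'>0$ and
$$\alpha\le q\,\psi_u''(q)/\psi_u'(q)\le1/\alpha .$$
For $p_u(c)=c^a$ the middle expression equals $1/a-1$. Throughout this section all curves are $\alpha$-power-like, and they may differ between users.

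Put $q_0=\alpha/4$. A user is *large* in $C$ if $q_u>q_0$, and *small* otherwise. We describe a small user by her *hazard* $w_u=-\ln(1-q_u)$, which lies in $[0,w_0]$ for $w_0=-\ln(1-q_0)$. Its cost is $\gamma_u(w_u)=\psi_u(1-e^{-w_u})$. Write $\gamma(w)=\sum_u\gamma_u(w_u)$ and $w(h)=\sum_{u\in h}w_u$.

**Lemma 2 (Properties of the curves).**

*(a) $\psi_u(q)\le q^{1+\alpha}$ and $K\ge B(n/B)^{\alpha/(1+\alpha)}$. A feasible configuration has $O(B)$ large users.*

*(b) Each $\gamma_u$ is convex on $[0,w_0]$, with $\gamma_u'(0)=0$. There is $\kappa=\kappa(\alpha)\in(0,1]$ such that, for $x,y\in[0,w_0]$ and with $0/0=0$,*
$$\gamma_u(x)-\gamma_u(y)-\gamma_u'(y)(x-y)\ge\kappa\,\gamma_u'(y)\frac{(x-y)^2}{x+y}.$$

*(c) There are $\pi_u\in(0,1]$ with $\sum_u\pi_u=K$ such that every configuration of cost at most $2B$ satisfies $\sum_uq_u\big(1+\ln_+(q_u/\pi_u)\big)\lesssim K$. The seed-set laws of these configurations are all within divergence $O(K)$ of one law. In particular, $\Gamma\asymp K$.*

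### 5.2 Fixing the Large Discounts

Once the large users are fixed, the remaining problem is convex. A *frame* consists of a weight function $\beta:2^V\to[0,1]$, a set $L\subseteq V$ and a budget $b\in(0,2B]$. It defines
$$W=\{w\in[0,w_0]^V:\ w|_L=0,\ \gamma(w)\le b\},\qquad \ell_w(h)=\beta(h)e^{-w(h)} .$$
Fix a minimizer $w^*$ of $P\ell_w$ over $W$. Call $\ell^*=\ell_{w^*}$ the *center* of the frame, and put $\Delta(w)=P\ell_w-P\ell^*$.

**Lemma 3 (One frame).** *In every frame, $\|\ell_w-\ell^*\|^2\le4\Delta(w)$ for all $w\in W$. For every $\rho>0$,*
$$\mathbb E\sup_{w\in W:\ \Delta(w)\le\rho}|(P_m-P)(\ell_w-\ell^*)|\lesssim\sqrt{\rho K/m}+K/m .$$

The difficulty lies in hyper-edges that $w^*$ covers heavily and $w$ abandons. On these, a Taylor expansion around $w^*$ is of no use. The proof isolates them as a rare event about Poisson variables and applies Lemma 1.

### 5.3 Counting Stationary Configurations

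A feasible $C$ determines its set $L$ of large users, the weight $\beta_C(h)=\prod_{u\in h\cap L}(1-q_u)$, and the vector $w$ of small hazards, set to zero on $L$. Call $C$ *$\eta$-balanced for a law $Q$* if every $w'\in[0,w_0]^V$ vanishing on $L$ satisfies
$$Q\ell_C\le Q\big[\beta_Ce^{-w'(h)}\big]+\frac{(\gamma(w')-\gamma(w))_+}{B}+\eta .\tag{2}$$
In words, rearranging the small discounts gains little, even with some extra budget.

**Lemma 4.** *Every stationary configuration is $0$-balanced for $P_m$.*

There are $\exp(O(B\ln(en/B)))$ possible sets of large users. At a fixed resolution, far fewer of them matter.

**Lemma 5 (Few balanced configurations).** *For every $P$ and $0<\rho\le1/2$, the functions $\ell_C$ of all configurations that are $\rho$-balanced for $P$ can be covered by $\exp(O(B\ln(1/\rho)))$ balls of radius $O(\sqrt\rho)$ in $L_2(P)$.*

This count does not depend on $n$. If many users compete for a large discount, their hyper-edges overlap heavily, and tiny discounts cover those hyper-edges almost for free.

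### 5.4 Sample Size

**Theorem 2 (Stationary accuracy).** *Let all curves be $\alpha$-power-like, and let $0<\epsilon,\delta\le1/2$. If*
$$m\ge\frac K\epsilon+\frac{B+\ln(1/\delta)}{\epsilon^2},$$
*then with probability at least $1-\delta$, every stationary configuration satisfies $|\hat U(C)-U(C)|\lesssim\epsilon$. The same holds for every configuration that is $\epsilon$-balanced for $P_m$. Consequently,*
$$\mathrm{Stat}(m)\lesssim K/m+\sqrt{B/m}.$$

The theorem allows any initialization and any number of restarts on the same sample. It does not say that every stationary point is near-optimal. It says that the spread reported at such a point is accurate.

**Example 1.** Take $n=4\cdot10^6$, $B=100$, $\epsilon=0.01$ and $p_u(c)=\sqrt c$, so that $K=2\cdot10^4$. Ignoring constant factors, the unregularized bound of [1] is $4\cdot10^{10}$ hyper-edges. The best uniform bound is $2\cdot10^8$. Theorem 2 gives $3\cdot10^6$.

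## 6 Lower Bounds for All Algorithms

In this section $B$ is an integer, and $n/B$ exceeds a constant that depends on the shape parameter.

**Theorem 3 (Power curves).** *If $p_u(c)=c^a$ for all $u$, with $0<a<1$, then $K=n^{1-a}B^a$ and*
$$\mathrm{Opt}(m)\asymp\mathrm{Stat}(m)\asymp\min\{1,\ K/m+\sqrt{B/m}\}.$$

So for these curves, maximizing the sampled objective without regularization is statistically optimal. The sparsity constraint of [1] can be costly here. In the first instance of the proof, the optimum is $\Omega(1)$, while any configuration supported on $M$ users has $U=O((M/n)^{1-a})$.

**Theorem 4 (Bounded slope).** *Suppose $p_u(c)\le\mu c$ for all $u$ and $c$, and at least $n/3$ users share one curve. Then*
$$\mathrm{Opt}(m)\asymp\mathrm{Stat}(m)\asymp\mathrm{All}(m)\asymp\min\Big\{1,\sqrt{B\ln(n/B)/m}\Big\}.$$

This covers every mixture of the curves $2c-c^2$, $c$ and $c^2$ used in the experiments of [1].

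The linear curve has the same optimum as classical influence maximization [1, Theorem 6]. Comparing Theorems 3 and 4 therefore gives a reversal. Power curves need polynomially more hyper-edges than the classical problem for uniform accuracy. But once $\epsilon\le B/K$, they need *fewer* for optimization, by a factor of order $\ln(n/B)$.

## 7 Conclusions

The shape of the purchase probability curves decides whether optimized discounts overfit as much as arbitrary ones. Under a common curve of bounded slope they do. Under power-like curves, the many small discounts cost $K/\epsilon$ hyper-edges and the few large ones cost $B/\epsilon^2$.

Several questions remain. We determine $\mathrm{All}(m)$ for all curves, but $\mathrm{Stat}(m)$ and $\mathrm{Opt}(m)$ only for the families of Section 6. Is there a formula for arbitrary curves? Our errors are additive, as in the overfitting criterion of [1], and we have not optimized constants. Relative-error versions with practical constants would be useful.

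## Appendix: Proofs of Theoretical Results

Besides symmetrization and the inequalities of Bernstein, McDiarmid, Pinsker and Sauer–Shelah, we use the following results.

- **Redundancy–capacity theorem [20].** Some law $Q$ satisfies $\mathrm{KL}(\text{law of }S\text{ under }C\,\|\,Q)\le\Gamma$ for all feasible $C$. The capacity is attained by a finitely supported input law.
- **Fano's inequality for lists [20].** Let $X$ be uniform on $s$ values. A list of at most $k<s$ values computed from $Y$ contains $X$ with probability at most $(I(X;Y)+\ln2)/\ln(s/k)$.
- **Vector contraction [21].** Suppose $f_i(w)-f_i(w')\le|\phi_i(w)-\phi_i(w')|_2$ for all $i,w,w'$. Then $\mathbb E\sup_w\sum_i\sigma_if_i(w)\le\sqrt2\,\mathbb E\sup_w\sum_{i,k}\sigma_{ik}\phi_i(w)_k$, where all $\sigma$'s are independent random signs.
- **Suprema [22].** Let $Z=\sup_g|(P_m-P)g|$ over a class with $|g|\le1$ and $\|g\|\le r$. The Talagrand–Bousquet inequality gives $Z\lesssim\mathbb EZ+r\sqrt{t/m}+t/m$ with probability at least $1-e^{-t}$. If the class has $M$ members, Bernstein's maximal inequality gives $\mathbb EZ\lesssim r\sqrt{\ln(2M)/m}+\ln(2M)/m$.

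### Proof of Lemma 1

Fix $0<\theta\le1$ and put $Z_s^\pm=\pm\theta m(P_m-P)g_s-\theta^2mPg_s$. Since $e^z\le1+z+z^2$ for $z\le1$ and $\mathrm{Var}(g_s)\le Pg_s$, we have $\mathbb Ee^{Z_s^\pm}\le1$. The Donsker–Varadhan inequality gives
$$\mathbb E_RZ_s^\pm\le\mathrm{KL}(R\|Q)+\ln\mathbb E_Q\big(e^{Z_s^+}+e^{Z_s^-}\big).$$
Take the supremum over $R$ and then the expectation. By Jensen's inequality, the quantity in the lemma is at most $\theta\rho+(\Lambda+\ln2)/(\theta m)$. Optimize over $\theta$. ∎

### Proof of Theorem 1

A full discount to a uniformly random user, or to nobody, shows $\Gamma\ge\ln(n+1)$. The upper bound then follows from Lemma 1, with $g_S(h)=\mathbf 1[S\cap h=\emptyset]$ and the law $Q$ of the redundancy–capacity theorem.

For $\Gamma\gtrsim K$, take a configuration attaining $K$ and cancel each offer independently with probability $1/2$. A purchase by $u$ has probability $q_u/2$ and reveals that her offer was kept. Hence $I(C;S)\ge(K/2)\ln2$.

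For the lower bound, call a family of hyper-edges *shattered* if for each subfamily $J$ some feasible $C$ has $\ell_C\le1/2$ on $J$ and $\ell_C=1$ on the rest of the family.

Suppose $d$ hyper-edges are shattered. Give each probability $1/(2d)$, and give the empty set probability $1/2$. Taking $J$ to be the oversampled members shows
$$\sup_C(\hat U(C)-U(C))\ge\tfrac12\sum_{h\ne\emptyset}(P_m(h)-P(h))_+ .$$
A binomial variable $X$ with mean $\nu$ and success probability at most $1/2$ has $\mathbb E(X-\nu)_+\gtrsim\min\{\nu,\sqrt\nu\}$. So $\mathrm{All}(m)\gtrsim\min\{1,\sqrt{d/m}\}$, and it remains to shatter $\Omega(\Gamma)$ hyper-edges.

Label users by distinct nonzero strings of $\lfloor\log_2(n+1)\rfloor$ bits, and form one hyper-edge per bit. Single full discounts shatter this family. We may therefore assume that $\Gamma$ exceeds a large multiple of $\ln(n+1)$.

*Step 1: one offer per user.* Let a random $C$ attain $\Gamma$, and put $\bar q_u=\mathbb Eq_u$. Ignore users with $\bar q_u=0$. Purchases are independent given $C$, and $-(1-x)\ln(1-x)\le x$. Hence
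$$\Gamma\le\sum_uI(c_u;\mathbf 1[u\in S])\le\sum_u\mathbb E\big[q_u\ln(eq_u/\bar q_u)\big].$$
Reweight the law of $c_u$ by the density $q_u/\bar q_u$. Put $x_u=\bar q_u/(8q_u)<1/2$ if $q_u\ge\bar q_u/e$, and $x_u=0$ otherwise. Under the new laws,
$$\sum_u\mathbb E[x_uq_u\ln(1/x_u)]\ge\Gamma/8,\qquad\sum_u\mathbb E[x_uc_u]\le B/8 .$$
Maximizing the first sum over the users' laws, subject to the second bound, is a linear program. At a vertex at most one user is randomized, and dropping her loses less than $1$. So we may take all offers deterministic.

Round each positive $x_u$ up to a power $2^{-k_u}$, and call $k_u\ge1$ the level of $u$. Drop users of level above $2\log_2(n+1)$, who contribute $O(1)$ in total. We obtain
$$\sum_u2^{-k_u}k_uq_u\ge\Gamma/16-O(1),\qquad\sum_u2^{-k_u}c_u\le B/4 .$$

*Step 2: packing.* Within each level, group users into clusters with $\sum q_u\in[1,2)$, leaving out total probability less than $1$. Since $\sum_kk2^{-k}=2$, the sum of $k2^{-k}$ over all clusters is at least $\Gamma/32-O(1)$.

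Assign the clusters consecutive intervals of length $2^{-k}$, starting at $0$, in order of increasing level. These intervals are dyadic. For the $i$-th completely covered unit interval, let $d_i$ be the least level in it. Every level in unit interval $i$ is at most $d_{i+1}$, and all levels are $O(\ln(n+1))$. Therefore
$$d:=\sum_id_i\ge\Gamma/32-O(\ln(n+1))\gtrsim\Gamma .$$
For $j\le d_i$, let $h_{ij}$ be the union of the clusters in unit interval $i$ on which the $j$-th binary digit is $1$.

Pick an independent uniform point in each of these unit intervals, and make offers only to the clusters hit. The set of hyper-edges containing a chosen cluster is uniform among all $2^d$ subsets. On those hyper-edges $\ell_C\le1/e$, and on the others $\ell_C=1$. The expected cost is at most $B/4$, so feasible configurations realize at least three quarters of the subsets. By the Sauer–Shelah lemma, at least $d/2$ hyper-edges are shattered. ∎

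### Proof of Lemma 2

(a) The definition gives $t^{1/\alpha}\psi_u'(q)\le\psi_u'(tq)\le t^\alpha\psi_u'(q)$ for $0<t\le1$. Thus $\psi_u'(0)=0$, and integration gives $q^{1+1/\alpha}\le\psi_u(q)\le q^{1+\alpha}$. So each large user costs at least a constant. Offering $B/n$ to everyone gives the bound on $K$.

(b) For $q=1-e^{-x}\le q_0$, using $x\ge q$,
$$\frac{x\gamma_u''(x)}{\gamma_u'(x)}\ge\frac xq\big(\alpha(1-q)-q\big)\ge\frac\alpha2 .$$
So $\gamma_u'(x)/x^{\alpha/2}$ is non-decreasing. For $y>0$, the left side of the claim is therefore at least $y\gamma_u'(y)\phi(x/y)$, where $\phi(t)=\int_1^t(s^{\alpha/2}-1)\,ds$. The function $\phi(t)(1+t)/(t-1)^2$ extends to a positive continuous function on $[0,\infty)$ and tends to infinity. It thus has a positive minimum. The case $y=0$ is trivial.

(c) Let $\pi$ be a probability vector attaining $K$. If $B=n$, then $\pi\equiv1$ and the bound on the sum is immediate. Otherwise the optimality conditions give $t>0$ with $\psi_u'(\pi_u)\le t$, with equality when $\pi_u<1$. In particular $\pi_u>0$. By convexity, $B\le\sum_u\pi_u\psi_u'(\pi_u)\le tK$.

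Users with $q_u\le2\pi_u$ contribute $O(K)$ to the sum. For the others,
$$c_u\ge\frac{q_u}2\psi_u'\Big(\frac{q_u}2\Big)\ge\frac{tq_u}2\Big(\frac{q_u}{2\pi_u}\Big)^\alpha\ge\frac{\alpha t}4\,q_u\ln\frac{q_u}{\pi_u},$$
so they contribute $O(B/t)=O(K)$. Finally, for $r\le1/2$,
$$\mathrm{KL}(\mathrm{Ber}(q)\|\mathrm{Ber}(r))\le q\ln_+(q/r)+2r.\tag{3}$$
Taking $r=\pi_u/2$ and summing gives the divergence bound. Hence $\Gamma\lesssim K$, and Theorem 1 gives the converse. ∎

### Proof of Lemma 3

The set $W$ is convex, so it contains $(w+w^*)/2$. This gives $P\sqrt{\ell_w\ell^*}\ge P\ell^*$, and hence $P(\sqrt{\ell_w}-\sqrt{\ell^*})^2\le\Delta(w)$. The first claim follows because both functions are at most $1$.

For the second claim, write
$$x=w(h),\qquad y=w^*(h),\qquad d=\sum_{u\in h}(w_u^*-w_u)_+,\qquad D=e^{-x}-e^{-y}+e^{-y}(x-y),$$
$$g_u=P\big[\ell^*\mathbf 1(u\in h)\big],\qquad\chi_u=\frac{(w_u-w_u^*)^2}{w_u+w_u^*}.$$
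Note that $D\ge0$ and $x+d\ge y$.

*Step 1: growth.* We show that
$$\Delta(w)\ge P[\beta D]+\kappa\sum_ug_u\chi_u .\tag{4}$$
By definition, $\Delta(w)=P[\beta D]+\sum_ug_u(w_u^*-w_u)$. Since $b>0$, the optimality conditions at $w^*$ give $\lambda\ge0$ with $\lambda(b-\gamma(w^*))=0$ and $g_u=\lambda\gamma_u'(w_u^*)+\nu_u$ for $u\notin L$. Here $\nu_u\ge0$, and $\nu_u=0$ unless $w_u^*=w_0$. At $w_u^*=0$ this uses $g_u\ge0=\gamma_u'(0)$.

Adding the nonpositive quantity $\lambda(\gamma(w)-\gamma(w^*))$ gives
$$\sum_ug_u(w_u^*-w_u)\ge\sum_{u\notin L}\Big(\lambda\big[\gamma_u(w_u)-\gamma_u(w_u^*)-\gamma_u'(w_u^*)(w_u-w_u^*)\big]+\nu_u(w_u^*-w_u)\Big).$$
When $\nu_u>0$, we have $w_u^*-w_u\ge\chi_u$. Together with Lemma 2(b), this proves (4).

*Step 2: splitting.* Put $j=\lfloor y/2\rfloor+1$ and $\varphi(d)=\Pr[\mathrm{Poi}(2d)\le j]$. The integer $j$ depends on $h$ but not on $w$. Write $\ell_w-\ell^*=T_w+R_w$, where
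$$T_w=\beta e^{-x}(1-\varphi(d)),\qquad R_w=\beta\big(e^{-x}\varphi(d)-e^{-y}\big).$$
Small hazards satisfy $w_u\le2q_u$. So Lemma 2(c) gives, for all $w\in W$,
$$\sum_uw_u\big(1+\ln_+(w_u/\pi_u)\big)\lesssim K.\tag{5}$$

*Step 3: the term $T_w$.* If $x\le y-2$, then $D=e^{-x}\big(1-(1+y-x)e^{x-y}\big)\ge e^{-x}/2$. In this case $T_w\le2\beta D$.

Otherwise $\beta e^{-x}\le e^2\ell^*$. The second factorial moment gives $1-\varphi(d)\le4d^2/(j(j+1))$. Also $j(j+1)\ge y$, and $d^2\le2y\sum_{u\in h}\chi_u$ by Cauchy–Schwarz. In this case $T_w\le8e^2\ell^*\sum_{u\in h}\chi_u$.

Combining the two cases with (4), we get $PT_w\lesssim\Delta(w)$.

Now take independent variables $\Pi_u\sim\mathrm{Poi}(w_u)$ and $\Pi_u'\sim\mathrm{Poi}(2(w_u^*-w_u)_+)$. Then
$$T_w(h)=\mathbb E\Big[\beta(h)\,\mathbf 1\Big(\sum_{u\in h}\Pi_u=0,\ \sum_{u\in h}\Pi_u'>j\Big)\Big].$$
This is a mixture of functions that do not depend on $w$. As the reference law, take independent Poisson variables with means $\pi_u$ and $2w_u^*$. Since $\mathrm{KL}(\mathrm{Poi}(s)\|\mathrm{Poi}(t))\le s\ln_+(s/t)+t$, the divergence is $O(K)$ by (5). Lemma 1 gives the required bound for $T_w$.

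*Step 4: the term $R_w$.* We have $\varphi(d)\le2^j\,\mathbb E\,2^{-\mathrm{Poi}(2d)}\le2e^{y/2-d}$ and $|\varphi'|\le2\varphi$. So on the convex region $\{x+d\ge y,\ d\ge0\}$, the function $(x,d)\mapsto e^{-x}\varphi(d)$ is $5e^{-y/2}$-Lipschitz. Also $R_{w^*}=0$. Symmetrization and vector contraction give
$$\mathbb E\sup_w|(P_m-P)R_w|\lesssim\mathbb E\sup_w\sum_u|w_u-w_u^*|\,|X_u|,$$
where the suprema are over $\Delta(w)\le\rho$ and
$$X_u=\frac1m\sum_{i=1}^m\sigma_i\,\beta(h_i)\,e^{-w^*(h_i)/2}\,\mathbf 1(u\in h_i).$$

The summands are centered, bounded by $1$, and have variance at most $g_u$. Let $\xi_u$ be the least $t\ge0$ with $|X_u|\le\sqrt{2g_ut/m}+t/m$. Bernstein's inequality gives $\Pr[\xi_u>t]\le2e^{-t}$, so $\mathbb Ee^{\xi_u/2}\le3$.

Put $\Xi=\sup_{w\in W}\sum_u(w_u+w_u^*)\xi_u$. Young's inequality gives $v\xi_u/2\le v\ln_+(v/\pi_u)+\pi_ue^{\xi_u/2}$ for $v\ge0$. Together with (5), this yields $\mathbb E\Xi\lesssim K$. By Cauchy–Schwarz and (4),
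$$\sum_u|w_u-w_u^*|\,|X_u|\le\sqrt{\frac{2\Xi}m\sum_ug_u\chi_u}+\frac\Xi m\lesssim\sqrt{\frac{\rho\,\Xi}m}+\frac\Xi m .$$
Taking expectations completes the proof. ∎

### Proof of Lemma 4

Let $F_u=\partial\hat U/\partial q_u\ge0$. Stationarity gives $F_u\ge\lambda\psi_u'(q_u)$ for all users, with equality for small users. In particular, $c_u=0$ forces $F_u=0$.

The sum $\sum_uq_uF_u$ is the probability that a hyper-edge drawn from $P_m$ contains exactly one seed. Hence
$$\lambda B\le\lambda\sum_uq_u\psi_u'(q_u)\le\sum_uq_uF_u\le1 .$$
The function $w'\mapsto P_m[\beta_Ce^{-w'(h)}]$ is convex. For $u\notin L$, its partial derivative at $w$ is $-(1-q_u)F_u=-\lambda\gamma_u'(w_u)$. Since $\gamma$ is also convex,
$$P_m[\beta_Ce^{-w'(h)}]-P_m\ell_C\ge-\lambda\big(\gamma(w')-\gamma(w)\big).$$
As $0\le\lambda\le1/B$, this implies (2). ∎

### Proof of Lemma 5

We first record two facts, which are used again in the next proof.

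*Rounding.* Round the probability of each large user down to a power of $1-\eta$. There are $O(1/\eta)$ possible values. Any product $\prod(1-q_u)$ over large users rises by at most $\eta$, because $t\mapsto1-\prod(1-tq_u)$ is concave and vanishes at $0$.

*Counting.* A set of $M$ elements has $\exp(O(B\ln(2+M/B)))$ subsets of size $O(B)$.

*Step 1: candidates.* Put $\omega=w_0\rho^{3/\alpha}$ and $k=\lceil1/(\rho\omega)\rceil$. Given $A\subseteq V$, call $h$ *light* if $|h\cap A|<k$, and *heavy* otherwise.

Start with $A=\emptyset$. While some user outside $A$ lies in light hyper-edges of total probability above $\rho/B$, add her to $A$. Each addition raises $P\min\{|h\cap A|,k\}$ by more than $\rho/B$. So the final set satisfies $|A|\le kB/\rho$.

Giving hazard $\omega$ to all of $A$ costs at most $|A|\omega^{1+\alpha}\le2\rho B$. It leaves each heavy hyper-edge uncovered with probability at most $e^{-k\omega}\le\rho$.

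*Step 2: frames.* Let $C$ be $\rho$-balanced for $P$, with large users $L$ and small hazards $w$. Assign it the following frame:

- The excluded set is $L\cap A$.
- The weight is $\beta(h)=\mathbf 1(h\text{ light})\prod_{u\in h\cap L\cap A}(1-\tilde q_u)$, where $\tilde q_u$ is $q_u$ rounded with $\eta=\rho$.
- The budget is the least positive multiple of $\rho B$ that is at least $\gamma(w)$.

The vector $w$ belongs to this frame. Counting sets of pairs (user in $A$, rounded value) shows that only $\exp(O(B\ln(1/\rho)))$ frames arise. It suffices to prove $\|\ell_C-\ell^*\|\lesssim\sqrt\rho$.

*Step 3: comparison.* Put $w_u'=\max\{w_u^*,\omega\mathbf 1(u\in A)\}$ for $u\notin L$, and $w_u'=0$ on $L$. Then $\gamma(w')\le\gamma(w)+3\rho B$.

Each user in $L$ has $1-q_u<e^{-w_0}$, and $w_0$ is at least both $\omega$ and $w_u^*$. Hence $\beta_Ce^{-w'(h)}$ is at most $\ell^*(h)$ on light hyper-edges and at most $\rho$ on heavy ones. By (2),
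$$P\ell_C\le P\ell^*+5\rho .$$

By the stopping rule, the light hyper-edges that meet $L\setminus A$ have probability at most $|L|\rho/B=O(\rho)$. On the other light hyper-edges, $|\ell_C-\ell_w|\le\rho$. Thus $P|\ell_C\mathbf 1_{\rm light}-\ell_w|\lesssim\rho$, and
$$P[\ell_C\mathbf 1_{\rm heavy}]+\Delta(w)=P\ell_C-P\ell^*+O(\rho)\lesssim\rho .$$
Both terms on the left are nonnegative, so each is $O(\rho)$. Finally,
$$\ell_C-\ell^*=\ell_C\mathbf 1_{\rm heavy}+(\ell_C\mathbf 1_{\rm light}-\ell_w)+(\ell_w-\ell^*).$$
The first two terms are bounded by $1$ and have $L_1(P)$ norm $O(\rho)$. Lemma 3 controls the third. So each has $L_2(P)$ norm $O(\sqrt\rho)$. ∎

### Proof of Theorem 2

We may assume that $\epsilon$ is below a small constant. By Lemma 4, it suffices to treat configurations that are $\epsilon$-balanced for $P_m$.

Assign each feasible $C$ a *fine frame*. Its excluded set is $L$, its weight is $\beta_C$ rounded with $\eta=\epsilon$, and its budget is the least positive multiple of $\epsilon B$ that is at least $\gamma(w)$. In this frame, $0\le\ell_w-\ell_C\le\epsilon$ pointwise.

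There are at most $e^{t_0}$ fine frames, where $t_0=O(B\ln(en/B)+B\ln(1/\epsilon))$. Taking the geometric mean of $m\ge K/\epsilon$ and $m\ge B/\epsilon^2$ gives $m\ge\sqrt{KB}\,\epsilon^{-3/2}$. By Lemma 2(a), $\sqrt{KB}\gtrsim B\ln(en/B)$. Hence
$$t_0/m\lesssim\epsilon^{3/2}.\tag{6}$$

*Step 1: reduction to centers.* Apply Lemma 3 and the Talagrand–Bousquet inequality to every fine frame and every $\rho=2^i\epsilon\le2$ with $i\ge0$. By (6), the union bound needs only $t=O(m\epsilon)$. So with probability at least $1-\delta/3$, in all fine frames and for all $w$,
$$|(P_m-P)(\ell_w-\ell^*)|\lesssim\sqrt{\epsilon\,\Delta(w)}+\epsilon .\tag{7}$$

Let $C$ be $\epsilon$-balanced for $P_m$. Taking $w'=w^*$ in (2) gives $P_m\ell_w\le P_m\ell^*+3\epsilon$. Then (7) gives $\Delta(w)\lesssim\sqrt{\epsilon\Delta(w)}+\epsilon$, so $\Delta(w)\lesssim\epsilon$. Therefore
$$|(P_m-P)(\ell_C-\ell^*)|\lesssim\epsilon,\qquad\|\ell_C-\ell^*\|\lesssim\sqrt\epsilon .\tag{8}$$

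*Step 2: which centers occur.* Apply Lemma 1, Lemma 2(c) and McDiarmid's inequality. With probability at least $1-\delta/3$, all configurations of cost at most $2B$ satisfy $|\hat U-U|\lesssim\sqrt\epsilon$.

Inequality (2) is trivial when $\gamma(w')>\gamma(w)+B$. So on this event, $C$ is $O(\sqrt\epsilon)$-balanced for $P$.

Let $\mathcal Z$ be the set of centers of fine frames that lie within distance $c_1\sqrt\epsilon$ of $\ell_{C'}$ for some $C'$ that is $c_1\sqrt\epsilon$-balanced for $P$. Here $c_1$ is a large constant. The set $\mathcal Z$ does not depend on the sample. On the two events above, it contains the center in (8).

*Step 3: chaining.* Let $J$ satisfy $2^{-J}\asymp\epsilon^{1/4}$. By Lemma 5, for $0\le i\le J$ the set $\mathcal Z$ contains a net of radius $O(2^{-i})$ with $\exp(O(B(i+1)))$ members. Write each center as a telescoping sum through these nets, with a last link to the center itself. There are at most $e^{t_0}$ last links.

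Applying Bernstein's maximal inequality at each level gives
$$\mathbb E\max_{\ell^*\in\mathcal Z}|(P_m-P)\ell^*|\lesssim\sum_{i=0}^J\Big(2^{-i}\sqrt{\frac{B(i+1)}m}+\frac{B(i+1)}m\Big)+\epsilon^{1/4}\sqrt{\frac{t_0}m}+\frac{t_0}m .$$
This is $O(\epsilon)$, by $B/m\le\epsilon^2$ and (6). By McDiarmid's inequality, the maximum is $O(\epsilon)$ with probability at least $1-\delta/3$. Together with (8), this proves the high-probability claim.

For the bound on $\mathrm{Stat}(m)$, take $\epsilon=2K/m+\sqrt{2(B+\ln(1/\delta))/m}$ and integrate over $\delta$. ∎

### Proof of Theorem 3

The value of $K$ follows from concavity. By (1) and Theorem 2, it remains to prove two lower bounds on $\mathrm{Opt}(m)$.

Both use Assouad's argument. Suppose $P$ depends on $d$ independent uniform signs, and flipping one sign changes $P$ by $O(\theta^2/d)$ in KL divergence. Let $\theta$ be a small constant times $\min\{1,\sqrt{d/m}\}$. By Pinsker's inequality, any guess of the signs from $m$ samples has a fraction $\phi$ of errors with $\mathbb E\phi\ge1/4$.

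*The term $K/m$.* Put $s=\lceil(n/B)^a\rceil$ and $d=\lfloor n/(2s)\rfloor\asymp K$. Form $d$ pairs of disjoint clusters of $s$ users each. Each cluster is a hyper-edge. In each pair, the sign selects a favored cluster of probability $(1+\theta)/(2d)$. The other cluster has probability $(1-\theta)/(2d)$.

Let $b=B/(2d)$, and let $v(t)$ be the largest probability of covering a cluster at cost $tb$. As $n/B\to\infty$, we have $b\to0$ and $s(b/s)^a\to1$.

On any fixed range $[0,T]$, all users of a cluster are therefore small once $n/B$ is large. By Lemma 2(b), an equal split is then optimal, so
$$v(t)=1-\big(1-(tb/s)^a\big)^s .$$
This function is concave on $[0,T]$, with $v'(0)=\infty$. It converges, with two derivatives, to $1-e^{-t^a}$ on compact subsets of $(0,T]$.

Let $t_+\in[1,2)$ maximize $(1+\theta)v(t)+(1-\theta)v(2-t)$. Put $t_-=2-t_+$ and $\lambda=(1\pm\theta)v'(t_\pm)$. Then $v'(2)\le\lambda\le2v'(1)$, so $\lambda\asymp1$. Choose the constant $T\ge3$ so that $\lambda T>2$, and define
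$$M(z)=\max_{t\ge0}\big[(1+z)v(t)-\lambda t\big]\qquad(|z|\le\theta).$$
The bracket is negative for $t>T$. By concavity on $[0,T]$, $M(\pm\theta)$ is attained at $t_\pm$.

The maximum $M(0)$ is attained at a point $t_0$ with $v'(t_0)=\lambda$, which lies in a fixed compact subset of $(0,2]$. Near $t_0$ we have $v'\gtrsim1$ and $|v''|\lesssim1$. Testing $M(\pm\theta)$ at $t_0\pm c\theta$, for a small constant $c$, gives
$$M(\theta)+M(-\theta)-2M(0)\gtrsim\theta^2 .$$

Spending $t_\pm b$ on the clusters of each pair shows $\max U\ge\lambda+\frac12(M(\theta)+M(-\theta))$.

Given a feasible $C$, guess that the cluster receiving more budget is the favored one. The two brackets of a pair sum to at most $M(\theta)+M(-\theta)$. When the guess is wrong, they sum to at most $2M(0)$. Since $U(C)$ is at most $\lambda$ plus the average bracket, the regret is $\gtrsim\phi\theta^2$. Hence $\mathrm{Opt}(m)\gtrsim\min\{1,K/m\}$.

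In this instance $U(C)\le\sum_uq_u/d$. Hölder's inequality then gives the remark on sparse configurations in Section 6.

*The term $\sqrt{B/m}$.* Put $\lambda=a^2/8$ and $\zeta=\lambda4^{-1/a}$. For two users with discounts $c\ge c'$ and probabilities $q\ge q'$, we claim
$$(1-q)(1-q')+\lambda(c+c'-1)\ge\zeta\,\mathbf 1(q-q'<1/2).\tag{9}$$
Bernoulli's inequality gives $1-c\le(1-q)/a$, and likewise for $c'$. If $q'>1-a/4$, then $c,c'>3/4$ and the left side exceeds $\lambda/2$. Otherwise the left side is at least $\lambda(1-q+c')\ge0$. When $q-q'<1/2$, either $1-q\ge1/4$ or $q'>1/4$. This proves (9).

Take $B$ disjoint pairs of users and put $\tau=\zeta/32$. To draw a hyper-edge, choose a pair uniformly and output:

- both users, with probability $1-2\tau$;
- the favored user alone, with probability $\tau(1+\theta)$;
- the other user alone, with probability $\tau(1-\theta)$.

One full discount per pair shows $\max U\ge1-\tau$.

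Call a pair *undecided* if its two probabilities differ by less than $1/2$. If more than $B/8$ pairs are undecided, summing (9) gives $1-U(C)\ge(1-2\tau)\zeta/8\ge2\tau$. The regret is then at least $\tau$.

Otherwise, guess that the user with the larger discount is favored. Swapping the discounts in a wrongly guessed pair that is not undecided gains at least $\tau\theta/B$.

In both cases the regret is at least $\tau\theta(\phi-1/8)$. Assouad's argument with $d=B$ gives $\mathrm{Opt}(m)\gtrsim\min\{1,\sqrt{B/m}\}$. ∎

### Proof of Theorem 4

Applying (3) with $r=B/(2n)$ gives $\Gamma\le\mu B\ln(2n/B)+B$. The upper bounds follow from Theorem 1 and (1).

For the lower bound, form $B$ blocks of $s=\lfloor n/(3B)\rfloor$ users who share one curve. In each block, independently choose one favored user uniformly at random. Put $\tau=4^{-2\mu}/8$ and $\theta^2=\min\{1,B\ln s/(32m)\}$.

To draw a hyper-edge, choose a block uniformly and include its members independently. The favored user is included with probability $1-\tau+\tau\theta$, and every other member with probability $1-\tau$. One full discount per block shows $\max U\ge1-\tau$.

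Given a feasible $C$, call a block *cheap* if it receives total discount at most $2$. At least $B/2$ blocks are cheap, and each has $\sum q_u\le2\mu$. For a cheap block, list its users with $q_u>1/4$, of whom there are at most $8\mu$. Other blocks get the empty list. Let $\phi$ be the fraction of blocks whose list contains the favored user.

If all $q_u\le1/2$ in a cheap block, its hyper-edges are uncovered with probability at least $4^{-2\mu}=8\tau$. If there are $B/4$ such blocks, the regret is at least $\tau$.

Otherwise, at least $B/4$ cheap blocks contain a user with $q_u>1/2$. Suppose the favored user of such a block is unlisted, and swap the discounts of these two users. Their joint factor in the probability of being uncovered drops by at least $\tau\theta/4$. The remaining factors have product at least $\tau^{2\mu}$, because $1-(1-\tau)q\ge\tau^q$. So the swap gains $\Omega(\theta/B)$.

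In both cases the regret is $\gtrsim\theta(1/4-\phi)$.

Fix a block and condition on the favored users of the others. The sample law is within divergence $m\theta^2/B$ of the law in which this block has no favored user. This bounds the mutual information between the favored user and the sample. Fano's inequality gives, for large $s$,
$$\mathbb E\phi\le\frac{m\theta^2/B+\ln2}{\ln(s/(8\mu))}\le\frac18 .$$
Hence $\mathrm{Opt}(m)\gtrsim\theta\asymp\min\{1,\sqrt{B\ln(n/B)/m}\}$. ∎
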